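# Sharp Bounds for Lipschitz Selections of Constrained Set-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large the Lipschitz constant of a global selection may have to be, for a set-valued map defined by $j$ regular Lipschitz constraints on a compact Lipschitz manifold of dimension $d$. Let the state be an $L$-Lipschitz function on a unit ball of dimension at least two. The worst possible growth in $L$ of the best selection constant is linear if $d=j$, quadratic if $d=j+1$ or $(d,j)=(3,1)$, and exponential in every other case. Exponential growth already occurs for two quadratic equations on the four-sphere, although their solution set moves with speed $O(L)$ in the Hausdorff metric.

## 1 Introduction

We study the selections of set-valued maps of the form

$$U(x):=\{u\in\mathcal M:\ c(u,x)\in C\}. \tag{1.1}$$

Here $\mathcal M\subset\mathbb R^n$ is a compact Lipschitz manifold of dimension $d$, the state $x$ ranges over a compact set $X$, the map $c=(c_1,\dots,c_j)$ is Lipschitz continuous, and $C\subset\mathbb R^j$ is arbitrary.

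Papi and Sbaraglia [13] proved that an invertibility condition on the generalized Jacobian of $c$ makes (1.1) Lipschitz continuous in the Hausdorff metric. Through every feasible point they construct a local selection, on a ball whose radius is bounded from below. For the Hausdorff estimate, these selections only have to be chained along segments. A feedback law, however, is a single selection defined for all values of the parameters. We ask how much is lost in passing from the local selections to a global one.

To make the question precise, fix the constraints and let $x=f(y)$, where $f$ is an $L$-Lipschitz map from the unit ball of $\mathbb R^m$ into $X$. Let $\sigma_m(L)$ be the best Lipschitz constant of a selection of $U\circ f$, for the least favourable $f$. We prove that, for every $m\ge2$, the largest possible growth of $\sigma_m$ is as follows.

| Dimension and number of constraints | Largest growth of $\sigma_m(L)$ |
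|---|---|
| $d=j$ | $L$ |
| $d=j+1$, or $(d,j)=(3,1)$ | $L^2$ |
| all other pairs with $d\ge j$ | $e^{\Theta(L)}$ |

The upper bounds hold for nonsmooth constraints on Lipschitz manifolds. For every pair $(d,j)$ they are attained by polynomial equations on a product of spheres.

In the familiar selection theorems the dependence on $L$ is linear. This is so for compact values and one parameter (Hermes [6]), and for convex values in a fixed dimension ([1], Chapter 9; see also Fefferman and Shvartsman [5]). Quantitative implicit function theorems such as [13], [14] allow nonconvex values, but they are local.

The closest global results belong to quantitative topology. Chambers, Manin and Weinberger [2] estimate lifts through principal fibrations. Manin [9] proves a quadratic bound for nullhomotopies in simply connected spaces, which applies here when $X$ is a simply connected polyhedron (Remark 3.6). The action of the fundamental group is a known source of distortion in higher homotopy groups [8], and our exponential example uses this mechanism. The motions of a torus in $S^4$ on which it rests go back to Montesinos [11]. For the upper bounds we borrow the radial gauge of gauge theory [17] and Mosher's quasi-isometric sections [12], [10].

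To our knowledge, the growth of $\sigma_m$ has not been considered before. The new points are the complete table, the realization of exponential growth by two quadrics, and the exceptional pair $(3,1)$. For that pair the feasible sets can be tori with hyperbolic monodromy, as in the exponential example, but duality in the ambient three-manifold forces a quadratic bound.

Section 2 fixes the hypotheses and recalls the results we use. Section 3 states the main Theorem and derives it from a correction Lemma and a lifting Theorem. These two are proved in Section 4.

## 2 Regular Constraints

A set $\mathcal M\subset\mathbb R^n$ is a $d$-dimensional *Lipschitz manifold* if it is covered by relatively open sets which admit bi-Lipschitz maps, called *charts*, onto open subsets of $\mathbb R^d$. We write $\partial g$ for Clarke's generalized Jacobian [3], the convex hull of the limits of Jacobian matrices of $g$ at nearby points. Throughout, $\mathcal M$ is compact, $A\subset\mathbb R^p$ is open, $c:\mathcal M\times A\to\mathbb R^j$ is locally Lipschitz, and $1\le j\le d$.

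**Definition 2.1** *The map $c$ is **regular** at $(u,x)$ if there are a chart $\psi$ at $u$ and a set $J\subset\{1,\dots,d\}$ of $j$ indices with the following property. For $g(v,x'):=c(\psi^{-1}(v),x')$ and every $[P,Q]\in\partial g(\psi(u),x)$, the columns of $P\in\mathbb R^{j\times d}$ indexed by $J$ are independent.*

**Definition 2.2** *A **regular system of type $(d,j)$** is a quadruple $(\mathcal M,c,C,X)$ in which $X\subset A$ is compact and connected, $U(x)\neq\emptyset$ for $x\in X$, and $c$ is regular at $(u,x)$ whenever $x\in X$ and $u\in U(x)$.*

**Remark 2.3** *The rank assumption of [13, Theorem 3.2] implies regularity, since it requires the same independence on a convex hull taken over all the charts of an atlas. If $\mathcal M$ and $c$ are smooth, $c$ is regular wherever $D_uc$ is surjective.*

**Proposition 2.4** *The regular points form an open set. Given such a point, let $\xi(u)\in\mathbb R^{d-j}$ consist of the coordinates of $\psi(u)$ with index outside $J$. Then*

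$$\Phi(u,x):=(c(u,x),\xi(u),x) \tag{2.2}$$

*is a bi-Lipschitz map from a neighborhood of that point in $\mathcal M\times A$ onto an open subset of $\mathbb R^{d+p}$.*

Indeed, generalized Jacobians are compact and upper semicontinuous, which gives the first assertion. In the chart $\psi$ every element of $\partial\Phi$ is invertible, so the second is Clarke's inverse function theorem [3].

We now recall some results from topology. All bundles are locally trivial. Their bases are compact connected smooth manifolds, possibly with boundary, or coverings of these.

**Theorem 2.5** *(Siebenmann [15], §6; Edwards and Kirby [4], Cor. 1.4)*

*i) Let $E$ be a compact metric space and $E\to B$ a map onto a compact connected manifold. Suppose that near each point of $E$ it is equivalent, by a homeomorphism over $B$, to a projection $\mathbb R^k\times V\to V$ with $V$ open in $B$. Then it is a bundle.*

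*ii) Consider an isotopy of a closed $k$-manifold in a closed $d$-manifold $\mathcal N$. Suppose that its track in $\mathcal N\times[0,1]$ is locally carried onto $\{0\}\times\mathbb R^k\times[0,1]$ by level-preserving charts. Then it is induced by an isotopy of $\mathcal N$.*

**Theorem 2.6** *(Kneser [7]; Steenrod [16], Part III) Let $E\to B$ be a bundle with fibre $F$ and compact base.*

*i) If $F=S^2$, the bundle is associated with a principal $O(3)$-bundle.*

*ii) Suppose that $F$ is homotopy equivalent to a torus $(S^1)^k$, $k\ge0$, and that $\pi_1(B)$ acts trivially on $H_1(F;\mathbb Z)$. Then there is a class $o\in H^2(B;\mathbb Z^k)$ such that a map $q$ from a finite complex to $B$ lifts to $E$ if and only if $q^*o=0$.*

**Theorem 2.7** *(Mosher [12]) Let $\Pi\to\Gamma$ be a surjective homomorphism of finitely generated groups whose kernel is a non-elementary hyperbolic group. It has a set-theoretic section $\mu:\Gamma\to\Pi$ which is a quasi-isometric embedding. In particular, for each $g'\in\Gamma$ the set $\{\mu(g)^{-1}\mu(gg'):g\in\Gamma\}$ is finite.*

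The following conventions are used below.

- $D^m$ is the closed unit ball of $\mathbb R^m$.
- $K$ denotes constants which depend on the system, but not on $L$, $f$ or $m$.
- When $C=\{0\}$, we write $E:=\{(u,x)\in\mathcal M\times X: c(u,x)=0\}$. This set is compact, and by (2.2) each $U(x)$ is a closed manifold of dimension $d-j$.
- The *monodromy* of a bundle is the action of the fundamental group of the base on the first homology of the fibre.

## 3 The Growth of the Selection Constant

**Definition 3.1** *For a regular system and $L\ge1$, let*

$$\sigma_m(L):=\sup_f\ \inf\{Lip(s):\ s:D^m\to\mathbb R^n,\ s(y)\in U(f(y))\ \ \forall y\}, \tag{3.3}$$

*where the supremum is over all $L$-Lipschitz maps $f:D^m\to X$.*

**Theorem 3.2** *For every regular system of type $(d,j)$ we have $\sigma_1(L)\le KL$ and, for all $m$,*

$$\sigma_m(L)\le\begin{cases}KL&\text{if } d=j,\\ KL^2&\text{if } d=j+1\text{ or }(d,j)=(3,1),\\ e^{KL}&\text{otherwise.}\end{cases} \tag{3.4}$$

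*Conversely, for every pair $1\le j\le d$ there are a regular system of type $(d,j)$ and a constant $\kappa>0$ such that, for all $m\ge2$ and all large $L$,*

$$\sigma_m(L)\ge\kappa L,\qquad \sigma_m(L)\ge\kappa L^2,\qquad \sigma_m(L)\ge e^{\kappa L} \tag{3.5}$$

*in the three respective cases. In this system $\mathcal M$ is a product of spheres, $c$ is a polynomial map and $C=\{0\}$.*

The proof uses two auxiliary results. The first turns almost feasible points into feasible ones.

**Lemma 3.3** *Let $(\mathcal M,c,\{0\},X)$ be a regular system.*

*i) There are constants $\rho>0$, $\Lambda\ge1$ and a map $G:\mathbb R^n\times X\to\mathbb R^n$ such that*

$$|G(u,x)-G(u',x')|\le\Lambda(|u-u'|+|x-x'|), \tag{3.6}$$

*$G(u,x)=u$ on $E$, and $G(u,x)\in U(x)$ whenever $\operatorname{dist}((u,x),E)\le\rho$.*

*ii) Let $Y$ be a metric space and $q:Y\to X$ a Lipschitz map. If $U\circ q$ has a uniformly continuous selection, it has a Lipschitz selection.*

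**Remark 3.4** *If $f$ is $L$-Lipschitz and $u\in U(f(y_0))$, then $y\mapsto G(u,f(y))$ is a $\Lambda L$-Lipschitz selection through $u$ on $\{|y-y_0|\le\rho/L\}$. Chaining along segments, as in [13], shows that $U\circ f$ is $\Lambda L$-Lipschitz in the Hausdorff metric. This applies to all the examples in (3.5).*

The second result treats feasible sets of low dimension.

**Theorem 3.5** *Let $(\mathcal M,c,\{0\},X)$ be a regular system of type $(d,j)$, and let $F$ be a connected component of one of the sets $U(x)$.*

*i) If $F$ is a point or a surface of negative Euler characteristic, then $\sigma_m(L)\le KL$.*

*ii) If $F$ is a circle or a two-sphere, then $\sigma_m(L)\le KL^2$.*

*iii) If $(d,j)=(3,1)$, then $\sigma_m(L)\le KL^2$, whatever $F$ is.*

Both results are proved in Section 4.

**Proof of Theorem 3.2.** We prove the upper bounds first, and then construct the examples.

**First part (the upper bounds).** Choose a feasible pair and let $c_0\in C$ be the value of $c$ there. The set of $x\in X$ for which $c(\cdot,x)=c_0$ has a solution is closed, by compactness, and open, by (2.2). It is therefore all of $X$. Thus $(\mathcal M,c-c_0,\{0\},X)$ is a regular system whose selections are selections of $U$, and we may assume $C=\{0\}$.

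Let $f:D^m\to X$ be $L$-Lipschitz and put $N=\lceil L/\rho\rceil$. Starting from a constant map $s_0\in U(f(0))$, define

$$s_k(y):=G\big(s_{k-1}(y),f(ky/N)\big),\qquad k=1,\dots,N. \tag{3.7}$$

Consecutive states in (3.7) differ by at most $\rho$, so by induction $s_k(y)\in U(f(ky/N))$. By (3.6), $Lip(s_k)\le\Lambda(Lip(s_{k-1})+L)$. Hence $s_N$ is a selection of $U\circ f$ with

$$Lip(s_N)\le NL\Lambda^N\le e^{KL}.$$

If $m=1$, divide $[-1,1]$ into intervals $[y_k,y_{k+1}]$ of length at most $\rho/L$. Choose $s(-1)\in U(f(-1))$ and put successively $s(y)=G(s(y_k),f(y))$ on $[y_k,y_{k+1}]$. This selection is $\Lambda L$-Lipschitz.

The components of $U(x)$ are points if $d=j$ and circles if $d=j+1$. The rest of (3.4) thus follows from Theorem 3.5.

**Second part (four examples).** It suffices to treat $m=2$. Indeed, a map on $D^2$ extends to $D^m$ by projection, and selections can be restricted back to $D^2$.

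*Type $(1,1)$.* Let $\mathcal M=X=S^1\subset\mathbb C$ and $c(u,x)=\operatorname{Re}(\bar xu)$. For $f(y)=e^{iLy_1}$ the continuous selections are $\pm if$. So $\sigma_2(L)\ge L$.

*Type $(2,1)$.* Let $\mathcal M=X=S^2$ and $c(u,x)=\langle u,x\rangle$. Then $E\to X$ is the unit tangent bundle, whose connecting homomorphism $\pi_2(S^2)\to\pi_1(S^1)$ is multiplication by $\pm2$. Put $e_3=(0,0,1)$. If $f=e_3$ on $\partial D^2$, every continuous selection $s$ therefore maps $\partial D^2$ to the equator with

$$\text{winding number }\ \pm2\deg f. \tag{3.8}$$

Comparing lengths gives $Lip(s)\ge2|\deg f|$.

Fix a Lipschitz map $f_0:D^2\to S^2$ of degree one, equal to $e_3$ on the boundary. Place rescaled copies of $f_0$ on $k^2$ disjoint open discs of radius $1/2k$ in $D^2$, and extend by $e_3$. The resulting map has degree $k^2$ and Lipschitz constant at most $2k\,Lip(f_0)$. Hence $\sigma_2(L)\ge\kappa L^2$ for large $L$.

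*Type $(4,2)$.* Let

$$\mathcal M=\{(z,w,t)\in\mathbb C\times\mathbb C\times\mathbb R:\ |z|^2+|w|^2+t^2=2\}.$$

For $x=(\lambda,\nu,\alpha,\beta)\in\mathbb R\times\mathbb R^3\times\mathbb R\times\mathbb R$, define

$$c_1=|z|^2-|w|^2-\lambda t^2,\qquad c_2=\langle\nu,(w,t)\rangle+\alpha\operatorname{Re}(\bar zw)+\beta\operatorname{Re}(zw). \tag{3.9}$$

Let $X$ be the union of the sphere $\Sigma=\{(1,\nu,0,0):|\nu|=1\}$ and a loop $\gamma$ based at $x_0=(1,e_3,0,0)$. The loop consists of the following four arcs, each with $0\le\vartheta\le\pi$:

$$\begin{aligned}\gamma_1&=(1,\ e_3\cos\vartheta,\ \sin\vartheta,\ 0), &\gamma_2&=(\cos\vartheta,\ -e_3,\ 0,\ 0),\\ \gamma_3&=(-1,\ -e_3\cos\vartheta,\ 0,\ -\sin\vartheta),\qquad &\gamma_4&=(-\cos\vartheta,\ e_3,\ 0,\ 0).\end{aligned}$$

We check that this system is regular.

- On $\gamma_2$ and $\gamma_4$ the feasible set is the torus $T=\{|z|=|w|=1,\ t=0\}$. Along $T$ the differentials of the constraints are $d(|z|^2-|w|^2)$ and $\pm dt$, which are independent on $\mathcal M$.
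- On $\Sigma$ and $\gamma_1$ we have $c_1=2(|z|^2-1)$ on $\mathcal M$, with regular zero set $S^1\times S^2$. For fixed $z\in S^1$, $c_2$ is the scalar product of $(w,t)\in S^2$ with a unit vector, namely $\nu$ or $(z\sin\vartheta,\cos\vartheta)$. It vanishes regularly on a great circle.
- On $\gamma_3$ we have $c_1=2(1-|w|^2)$. The same argument applies to $(z,t)\in S^2$ and the unit vector $-(\bar w\sin\vartheta,\cos\vartheta)$.

Next we compute the monodromy of $\gamma$. Identify $H_1(T;\mathbb Z)$ with $\mathbb Z^2$ by the winding numbers $(a,b)$ of $z$ and $w$. For a point of $T$ write $\bar zw=\zeta_1+i\zeta_2$. The maps

$$(z,w,0)\mapsto\big(z,\ z(\zeta_1\cos\vartheta+i\zeta_2),\ -\zeta_1\sin\vartheta\big) \tag{3.10}$$

are homeomorphisms of $T$ onto $U(\gamma_1(\vartheta))$. They start at the identity and end at $(z,w)\mapsto(z,-z^2\bar w)$, which acts by $(a,b)\mapsto(a,2a-b)$.

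For $\gamma_3$ write instead $zw=\zeta_1+i\zeta_2$ and use

$$(z,w,0)\mapsto\big(\bar w(\zeta_1\cos\vartheta+i\zeta_2),\ w,\ -\zeta_1\sin\vartheta\big). \tag{3.11}$$

These maps end at $(z,w)\mapsto(-\bar w^2\bar z,w)$, which acts by $(a,b)\mapsto(-a-2b,b)$. The monodromy of $\gamma$ is the composition

$$R(a,b)=(-5a+2b,\ 2a-b). \tag{3.12}$$

Parametrize $\gamma$ as a Lipschitz function of period one with $\gamma(0)=x_0$. Define a Lipschitz map $f_\infty:\mathbb R^2\to X$ by

$$f_\infty(y)=(1,f_0(y),0,0)\quad\text{if }|y|\le1,\qquad f_\infty(y)=\gamma(|y|)\quad\text{if }|y|\ge1.$$

Let $s$ be any continuous selection of $U\circ f_\infty$ on the disc of radius $N+1$, with $N\ge1$. For $k=0,\dots,N$, its restriction to the circle of radius $k+1$ is a loop in $T$, with class $(a_k,b_k)$.

The $z$-component of $s$ maps the whole unit disc into $S^1$, so $a_0=0$. By (3.8), $b_0=\pm2$. Pulling $s$ back by (3.10) and (3.11) on each annulus gives

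$$(a_{k+1},b_{k+1})=R(a_k,b_k).$$

By (3.12), the inequality $a_kb_k\le0$ persists, and $|a_{k+1}|=5|a_k|+2|b_k|$. Hence $|a_N|\ge4\cdot5^{N-1}$.

Now put $f(y)=f_\infty((N+1)y)$ on $D^2$, so that $Lip(f)\le(N+1)Lip(f_\infty)$. For any continuous selection $s$ of $U\circ f$, the $z$-component winds $|a_N|$ times along $\partial D^2$. Therefore

$$Lip(s)\ge4\cdot5^{N-1}. \tag{3.13}$$

Since $\sigma_2$ is nondecreasing, $\sigma_2(L)\ge e^{\kappa L}$ for large $L$.

*Type $(4,1)$.* Keep $\mathcal M$, $X$, $c$ and $G$ from the previous example, and impose the single constraint

$$c'=c_1^2+c_2^2-\varepsilon^2=0.$$

By compactness, for small $\varepsilon>0$ every point of $\mathcal M\times X$ with $|c|\le\varepsilon$ lies within $\rho$ of $E$, and $D_uc$ is surjective there. Hence $D_uc'=2c^{\top}D_uc\ne0$ at the zeros of $c'$. Such zeros exist for each $x$, because $\mathcal M$ is connected, $c(\cdot,x)$ vanishes somewhere, and $c_1=2$ at $(\sqrt2,0,0)$.

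If $s$ is a selection for $c'$ over $f$, then $G(s,f)$ is a selection for $c$. By (3.6) and (3.13),

$$\Lambda\,(Lip(s)+Lip(f))\ge4\cdot5^{N-1}. \tag{3.14}$$

The growth is again exponential.

**Conclusions.** Replacing $\mathcal M$ by $\mathcal M\times S^1$ changes the type from $(d,j)$ to $(d+1,j)$. If we also require the imaginary part of the new variable to vanish, the type becomes $(d+1,j+1)$. Both operations preserve regularity. Neither decreases $\sigma_m$, since selections project to selections.

From $(1,1)$ we obtain all the pairs $(j,j)$. From $(2,1)$ we obtain all the pairs $(j+1,j)$, as well as $(3,1)$. From $(4,2)$ we obtain all pairs with $j\ge2$ and $d\ge j+2$, and from $(4,1)$ all pairs with $j=1$ and $d\ge4$. This proves (3.5).

∎

**Remark 3.6** *A loop in the state space is essential for exponential growth. Suppose $X$ is a simply connected compact polyhedron. By [9, Theorem A(ii)], every $L$-Lipschitz $f:D^m\to X$ is joined to a constant by a homotopy which is $K_m$-Lipschitz in time and $K_m(L+1)^2$-Lipschitz in space. Along this homotopy, the iteration (3.7) needs a number of steps independent of $L$. Hence $\sigma_m(L)=O(L^2)$ for each $m$.*

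**Remark 3.7** *Example (3.9) can be adjusted so that $U\circ f_\infty$ satisfies the stronger assumptions of [13, Theorem 3.2]. Its feasible points stay away from $(0,0,\sqrt2)$, so $\mathcal M$ has an atlas of two charts, only one of which contains feasible points. Near $E$, replace $c$ in that chart by its piecewise affine interpolant on a fine uniform triangulation, and return to $c$ further away by a fixed cut-off.*

*The new constraint is close to $c$ in the Lipschitz norm. It is therefore regular, with nonempty zero sets lying within $\rho$ of $E$, and (3.14) holds for it. Only finitely many generalized partial Jacobians occur at its feasible points, also after composition with $f_\infty$. This gives the bound on all invertible minors required in [13, (3.15)].*

## 4 The Lifting Theorem

We begin with the correction Lemma, which is a parametrized form of the usual gluing of local retractions.

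**Proof of Lemma 3.3.** Fix a point of $E$ and take $\Phi$ and $\xi$ from (2.2). Extend $\xi$ to a Lipschitz map on $\mathbb R^n$. On a small neighborhood $O$ of the point in $\mathbb R^{n+p}$, define $r$ by

$$(r(u,x),x)=\Phi^{-1}(0,\xi(u),x).$$

Then $r$ is Lipschitz, $c(r(u,x),x)=0$, and $r(u,x)=u$ on $E\cap O$.

Choose finitely many such pairs $(O_i,r_i)$, $1\le i\le k$, and Lipschitz functions $\chi_i$ with compact support in $O_i$, such that the interiors of the sets $\{\chi_i=1\}$ cover $E$. The maps

$$R_i(u,x):=\big(u+\chi_i(u,x)(r_i(u,x)-u),\ x\big),$$

extended by the identity, are Lipschitz on $\mathbb R^{n+p}$ and fix $E$ pointwise. Let $G$ be the first component of $R_k\circ\dots\circ R_1$. It satisfies (3.6), and $G(u,x)=u$ on $E$.

Given $e\in E$, choose $i$ with $\chi_i=1$ near $e$. If $(u,x)\in\mathbb R^n\times X$ is close enough to $e$, then $\chi_i=1$ at its image under $R_{i-1}\circ\dots\circ R_1$. So $R_i$ sends this image into $E$, where the remaining maps leave it. Thus $G(u,x)\in U(x)$ on a neighborhood of $E$, and compactness provides $\rho$.

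For ii), recall that a bounded uniformly continuous map from a metric space to $\mathbb R^n$ is a uniform limit of Lipschitz maps. If $h$ is Lipschitz and within $\rho$ of the given selection, then $G(h,q)$ is a Lipschitz selection.

∎

From now on $(\mathcal M,c,\{0\},X)$ is a fixed regular system. Since regularity is open and $\mathcal M$ is compact, $X$ lies in the interior of a compact connected smooth domain $X_1\subset A$ over which all zeros of $c$ are regular. As in the first part of the proof of Theorem 3.2, $U(x)\ne\emptyset$ on $X_1$. So Lemma 3.3 applies over $X_1$.

By mollification, each $L$-Lipschitz map $D^m\to X$ is a uniform limit of smooth $L$-Lipschitz maps $f:D^m\to X_1$. By the Arzelà–Ascoli theorem, it suffices to find selections with uniform bounds for these. We give connected coverings of $X_1$ their length metrics. Since $D^m$ is convex, $f$ has an $L$-Lipschitz lift to each of them.

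**Definition 4.1** *A **model** is a bundle $E'\to X'$ with connected fibre over a connected finite covering $X'$ of $X_1$, together with a continuous map $h:E'\to\mathcal M$ such that $h(e)\in U(x)$ whenever $e$ lies over $x\in X_1$.*

The pull-back of a model to a further connected finite covering is again a model.

**Proposition 4.2** *Suppose there is a model with fibre $F$.*

*i) If $F$ is a point or a closed surface of negative Euler characteristic, then $\sigma_m(L)\le KL$.*

*ii) If $F=S^2$, or if $F$ is homotopy equivalent to $(S^1)^k$ and the monodromy has finite image, then $\sigma_m(L)\le KL^2$.*

**Proof of Proposition 4.2.** i) It is enough to find a uniformly continuous selection over some connected covering of $X_1$. Lemma 3.3 ii) then gives a Lipschitz one, which we compose with a lift of $f$. If $F$ is a point, $h$ itself is such a selection.

Let $F$ be a surface of negative Euler characteristic, and put $\Pi=\pi_1(E')$ and $\Gamma=\pi_1(X')$. In any bundle, the kernel of $\pi_1(F)\to\Pi$ is central. Here $\pi_1(F)$ has trivial centre, so $1\to\pi_1(F)\to\Pi\to\Gamma\to1$ is exact. The map of universal coverings $\tilde E\to\tilde X$ is therefore a bundle with fibre $\mathbb R^2$. Let $\mu:\Gamma\to\Pi$ be given by Theorem 2.7.

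Triangulate $X'$ and choose one lift $\Delta$ of each simplex. Every simplex of $\tilde X$ is then uniquely of the form $g\Delta$ with $g\in\Gamma$. For a section $\tau$ of $\tilde E$, call

$$\mu(g)^{-1}\circ\tau\circ g|_\Delta \tag{4.15}$$

its *pattern* on $g\Delta$. We construct, by induction on the skeleta, a continuous section with finitely many patterns. This device is standard in quantitative topology; see [9, §2.1].

On vertices, use one fixed pattern for each $\Delta$. Suppose $\tau$ has been defined on the lower skeleton. The faces of $\Delta$ have the form $g'\Delta'$, with $g'$ in a finite set. On such a face,

$$\mu(g)^{-1}\circ\tau\circ g=\big[\mu(g)^{-1}\mu(gg')\big]\circ\big[\mu(gg')^{-1}\circ\tau\circ gg'\big]\circ g'^{-1}.$$

As $g$ varies, the first bracket takes finitely many values by Theorem 2.7. The second does so by induction. Thus only finitely many sections over $\partial\Delta$ arise. Since the fibre is contractible, each of them extends over $\Delta$. We fix one extension of each and use it as the pattern, which completes the induction.

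Let $\bar h:\tilde X\to\mathcal M$ be the composition of $\tau$ with $\tilde E\to E'$ and $h$. It is a selection over $\tilde X$. On any fixed compact set, the translates $\bar h\circ g$ have only finitely many distinct restrictions. Since $\Gamma$ acts isometrically and cocompactly, $\bar h$ is uniformly continuous.

ii) We first find a principal bundle $q:Y\to X'$, with a compact Lie group as structure group, and a continuous map $Y\to E'$ over $X'$.

If $F=S^2$, take the $O(3)$-bundle of Theorem 2.6 i). Fixing a point of $S^2$ maps it to the associated bundle. In the other case, pass to a finite covering on which the monodromy is trivial. Let $Y$ be the principal $(S^1)^k$-bundle whose Chern class is the class $o$ of Theorem 2.6 ii). A principal bundle becomes trivial when pulled back to its own total space, so $q^*o=0$ and $q$ lifts to $E'$.

Give $Y$ the structure of a smooth principal bundle, and embed it in a Euclidean space. As $Y$ is compact, Lemma 3.3 ii) gives a Lipschitz selection over $Y$. It remains to lift a smooth $L$-Lipschitz map $f:D^m\to X'$ to $Y$ with Lipschitz constant at most $KL^2$. We use the radial gauge, as in [17].

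Fix a connection form $\omega$ on $Y$, with curvature $\Omega$. Since $\Omega$ is horizontal and $Y$ is compact, $|\Omega(v,v')|\le K|q_*v|\,|q_*v'|$. Let $g:D^m\to Y$ be a smooth lift of $f$ obtained by parallel transport along the rays from the origin, and put $\eta=g^*\omega$. Then $\eta_y(y)=0$. Contracting the structure equation with the radial field gives

$$\frac{d}{dt}\big(t\,\eta_{ty}(v)\big)=t\,(g^*\Omega)_{ty}(y,v). \tag{4.16}$$

Integration over $0\le t\le1$ yields $|\eta_y(v)|\le KL^2|v|$. Therefore

$$|Dg(y)v|\le K\big(|Df(y)v|+|\eta_y(v)|\big)\le KL^2|v|.$$

∎

**Proof of Theorem 3.5.** By (2.2) and Theorem 2.5 i), the zero set of $c$ in $\mathcal M\times X_1$ is a bundle over $X_1$. Let $E'$ be its component containing $F$, and let $X'$ be the space of components of the fibres of $E'$. Then $X'$ is a connected finite covering of $X_1$, and $E'\to X'$ is a model with fibre $F$. The monodromy of a circle bundle lies in $\{\pm1\}$, so i) and ii) follow from Proposition 4.2.

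We turn to iii). Lift $c$ to the orientation double covering of $\mathcal M$, and repeat this construction with any component of the lifted zero set. We obtain a model $E'\to X'$ for which $h$ factors through a closed connected oriented three-manifold $\mathcal N$. Each fibre embeds in $\mathcal N$ as a component of a zero set. By (2.2) it is locally flat and $c$ changes sign across it, so it is two-sided and orientable. Proposition 4.2 settles the matter unless the fibre is a torus $T$, as we now assume.

Put $H=H_1(T;\mathbb Q)$, and identify $\pi_1(T)$ with the lattice $H_{\mathbb Z}\subset H$. Let $\iota:H_{\mathbb Z}\to\Pi:=\pi_1(E')$ be induced by inclusion. We shall find a subspace $H_0\subset H$ with the following two properties.

a) $H_0$ is invariant under the monodromy, which acts on it through a finite group.

b) $\Pi$ acts on $H/H_0$ by affine maps, in such a way that each $\iota(a)$ is the translation by the class of $a$.

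*Construction of $H_0$.* Cut $\mathcal N$ along $T$. The result is a compact oriented manifold $\mathcal N'$, possibly disconnected, bounded by two copies of $T$. Let $i_+,i_-:H\to H_1(\mathcal N';\mathbb Q)$ be induced by their inclusions, and put

$$\mathcal L:=\{(a,b)\in H\oplus H:\ i_+a+i_-b=0\}. \tag{4.17}$$

By Poincaré–Lefschetz duality, $\mathcal L$ has dimension two and is isotropic for the intersection form of the boundary, which is $a\cdot a'-b\cdot b'$.

If $\mathcal L$ contains a nonzero vector $(a,0)$, isotropy forces the first component of every element of $\mathcal L$ to be a multiple of $a$. Then $\mathcal L$ is the direct sum of a line in the first factor and a line in the second. The same holds if $\mathcal L$ contains a nonzero vector $(0,b)$. Otherwise $\mathcal L$ is the graph of an automorphism of $H$.

*Case 1: $\mathcal L=\ell_+\oplus\ell_-$ for two lines $\ell_\pm\subset H$.* Put $H_0=\ell_++\ell_-$. A loop in $X'$ gives an isotopy of $T$ in $\mathcal N$, to which Theorem 2.5 ii) applies by (2.2). Every monodromy transformation is therefore induced by a homeomorphism of the pair $(\mathcal N,T)$. It preserves $H_{\mathbb Z}$ and permutes the lines $\ell_\pm=\ker i_\pm$. It thus permutes their finitely many primitive lattice vectors, which span $H_0$. This proves a).

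The Mayer–Vietoris sequence

$$H\xrightarrow{\ i_+-i_-\ }H_1(\mathcal N';\mathbb Q)\longrightarrow H_1(\mathcal N;\mathbb Q)$$

is exact. So $a\in H$ vanishes in $H_1(\mathcal N;\mathbb Q)$ exactly when $(a-b,b)\in\mathcal L$ for some $b$, that is, when $a\in H_0$. Hence $H/H_0$ embeds in $H_1(\mathcal N;\mathbb Q)$. Choose a linear left inverse of this embedding, and let $\Pi$ act by translations through

$$\Pi\to H_1(\mathcal N;\mathbb Q)\to H/H_0.$$

This proves b).

*Case 2: $\mathcal L=\{(a,-\varphi a):a\in H\}$ with $\varphi$ invertible.* Put $H_0=0$, so that a) is trivial. The manifold $\mathcal N'$ is connected, since otherwise $\mathcal L$ would split. The map $(a,b)\mapsto\varphi a+b$ vanishes on $\mathcal L$. Hence there is a linear map $\theta:H_1(\mathcal N';\mathbb Q)\to H$ with

$$\theta\circ i_-=\mathrm{id},\qquad\theta\circ i_+=\varphi. \tag{4.18}$$

By van Kampen's theorem, $\pi_1(\mathcal N)$ is obtained from $\pi_1(\mathcal N')$ by adding a generator $t$ and the relations $t\,i_-(a)\,t^{-1}=i_+(a)$, $a\in\pi_1(T)$. Let each $g\in\pi_1(\mathcal N')$ act on $H$ as the translation by $\theta[g]$, and let $t$ act as $\varphi$. By (4.18) the relations hold, and $a\in\pi_1(T)$ acts as the translation by $a$. Composing with $\Pi\to\pi_1(\mathcal N)$ proves b).

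*Construction of a model with finite monodromy.* Let $Z$ be the image of $H_{\mathbb Z}$ in $H/H_0$. The subgroup $\iota(H_{\mathbb Z})$ is the kernel of $\Pi\to\pi_1(X')$, so it is normal. Consequently the linear parts of the action in b) preserve $Z$.

As $\Pi$ is finitely generated, the action preserves $N^{-1}Z$ for some integer $N\ge1$. It descends to the finite set $N^{-1}Z/Z$. Let $S\subset\Pi$ be the stabilizer of $0\in H/H_0$. The stabilizer of the zero class in the finite set is $\iota(H_{\mathbb Z})S$, so the image of $S$ in $\pi_1(X')$ has finite index.

Let $X''\to X'$ be the corresponding finite covering, and let $E''\to E'$ be the covering with fundamental group $S$. Then $E''$ covers the pull-back of $E'$ to $X''$, so $E''\to X''$ is a bundle. This map is surjective on fundamental groups, and hence its fibre is connected.

The fibre is the covering of $T$ with group $\iota^{-1}(S)=H_{\mathbb Z}\cap H_0$. It is homotopy equivalent to $(S^1)^k$, where $k=\dim H_0$. The monodromy is the restriction of the original one to $H_{\mathbb Z}\cap H_0$, and it has finite image by a). Together with the map $E''\to E'\to\mathcal M$, this is a model to which Proposition 4.2 ii) applies. We conclude that $\sigma_m(L)\le KL^2$.

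∎
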